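# Local Selection of Near-Optimal Variational GNEs in Merely Monotone Games With Random Preferences

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how much communication is needed to select a near-optimal variational generalized Nash equilibrium (v-GNE) in a merely monotone game with linearly coupled costs and affine shared constraints. The game is fixed, and the agents' convex preferences depend in a Lipschitz way on independent Gaussian parameters. An algorithm is proposed which, after a one-time global offline stage, returns an exact v-GNE for each new preference profile in $k$ communication rounds, with unrestricted messages and exact local computation. For strongly convex preferences, bounded coupling ranks and boundedly many shared constraints, its expected loss is, up to an offline sampling error, at most a constant times the number of edges that must be cut to split the network into zones of diameter at most $k$. On planar networks this is $O(1/k)$ per agent, whatever the size and conditioning of the game. For merely convex preferences the rate is $O(1/\sqrt k)$, and both rates are optimal. Conversely, on every network, games with links of high rank force a loss of the same form, with $2k$ in place of $k$, on all $k$-round algorithms that return exact equilibria. In this model, a family of bounded-degree networks therefore admits such selection in a size-independent number of rounds if and only if it is hyperfinite.**

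***Index Terms*—Distributed algorithms, equilibrium selection, generalized Nash equilibrium (GNE), locality, merely monotone games.**

## I. Introduction

Merely monotone games can have a continuum of equilibria, and the agents are rarely indifferent among them. In demand-side management, for example, many load schedules may be equilibria, while only some of them suit the habits of the users. These habits change from day to day even when the network, the tariffs and the capacities do not. An equilibrium must then be selected repeatedly, with little time for communication.

Optimal selection was formulated as the minimization of a convex function over the v-GNE set in [1], [2], and was addressed by the hybrid steepest descent method. The work in [1] also tracks time-varying optimal equilibria, with an error that depends on the problem data. He and Wang [3] proposed a coordinator-free method with locally chosen step sizes for linearly coupled games. The convergence statements for static selection in [1]–[3] are asymptotic. Rates were obtained in [4], but they bound gap functions at points that need not be equilibria, and the distance to the equilibrium set is bounded only under weak sharpness. This leaves open whether distributed selection scales: can a fixed number of rounds produce a nearly optimal equilibrium in an arbitrarily large network?

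Existing locality results do not settle this question. Decay of sensitivity in network optimization [5]–[7] relies on spectral or regularity conditions, and the local approximations in [8] concern games with a unique equilibrium. The equations defining a merely monotone equilibrium set can be arbitrarily ill-conditioned. Decomposition methods such as [9] charge a bounded cost for each cut edge, whereas equilibrium conditions are hard constraints, and fixing one scalar badly can immobilize a whole region. Closest in spirit is [10], which relates efficient local play in a pure coordination game to amenability, or hyperfiniteness, of the network.

Motivated by these issues, we study selection in a fixed game with random preferences. The contributions are as follows.

1) It is shown that fixing $\rho$ linear functionals of the equilibrium in advance, at their mean optimal values, costs at most $\sigma^2\rho/(2\alpha)$. Here $\alpha>0$ and $\sigma$ describe the curvature and the variability of the preferences. The bound does not depend on the dimension or shape of the equilibrium set (Lemma 4).

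2) This leads to a $k$-round algorithm whose output is always an exact v-GNE. No Lipschitz, error-bound or conditioning constant of the game enters its loss bound (Theorem 1). For bounded degrees, coupling ranks and preference ranges, and boundedly many shared constraints, the number of offline samples is independent of the number of agents.

3) For strongly convex preferences, the worst-case loss of exact $k$-round selection is bounded on every network, from above and below, by cut numbers at scales $k$ and $2k$ (Theorem 2 and Corollary 2). On planar networks, the mean-square error per unit of link rank is optimal up to a constant even among algorithms that may return non-equilibria (Theorem 3).

The guarantees hold in expectation. They count communication rounds rather than bits or local computation, and they require a global offline stage, which cannot be removed (Remark 2).

The rest of the paper proceeds as follows. Section II collects the tools, Section III presents the game and the algorithm, and Section IV analyzes the algorithm. Lower bounds are proved in Section V, an example is given in Section VI, and Section VII concludes.

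## II. Preliminary

### A. Notations

The Euclidean norm is $\|\cdot\|$, the normal cone of a convex set $\Theta$ is $\mathrm N_\Theta$, and $\mathrm{col}(\cdot)$ stacks vectors. For $S\subseteq\mathcal I=\{1,\dots,N\}$, let $-S=\mathcal I\setminus S$ and $x_S=\mathrm{col}((x_i)_{i\in S})$. Matrix blocks are indexed in the same way. The letter $c$ denotes absolute constants whose values may vary.

### B. Probability and Topology

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. For a nonempty open convex set $Q$, let $\gamma_Q$ be $\gamma$ conditioned on $Q$, and let $\tau(Q)$ be the trace of its covariance matrix. We use the following facts.

(F1) For smooth $g$, $\mathrm{Var}_{\gamma_Q}(g)\le\mathbb E_{\gamma_Q}\|\nabla g\|^2$ [11]. In particular, the covariance matrix of $\gamma_Q$ has eigenvalues at most one.

(F2) A continuous odd map from the unit sphere of $\mathbb R^{\rho+1}$ to $\mathbb R^\rho$ has a zero (the Borsuk–Ulam theorem).

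(F3) Let $P_T$ be the empirical measure of $T$ independent samples from a law $P$ on $\mathbb R^\rho$. Then $\mathbb E\sup_H|P_T(H)-P(H)|\le c\sqrt{\rho/T}$, where $H$ ranges over closed half-spaces [12, Theorem 8.3.23].

### C. Graph Theory

The communication graph $\mathcal G=(\mathcal I,\mathcal E)$ is undirected and connected, with $N\ge2$ and degrees $d_i$. For an integer $k\geq1$, $\mathcal N_k(i)$ is the ball of radius $k$ around $i$. The diameter of a set $S$ is measured with distances in $\mathcal G$. The set of edges leaving $S$ is $\partial S$, and $e(S)$ is the number of edges inside $S$.

A *$k$-partition* $\mathcal P$ is a partition of $\mathcal I$ into *zones* of diameter at most $k$. Define

$$\mathrm{cut}_k(\mathcal G)=\min_{k\text{-partitions }\mathcal P}\ \frac12\sum_{S\in\mathcal P}|\partial S|.$$

A family of bounded-degree graphs is *hyperfinite* [13] exactly when

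$$\lim_{k\to\infty}\ \sup_{\mathcal G}\ \mathrm{cut}_k(\mathcal G)/N=0. \tag{1}$$

Let $\mathrm{flow}_k(\mathcal G)$ be the largest total weight that can be placed on paths whose endpoints are at distance greater than $k$, with weight at most one through each edge.

(F4) Planar graphs satisfy $\mathrm{cut}_k\le cN/k$ [14].

(F5) By the approximate max-flow min-multicut theorems, $\mathrm{cut}_k\le c\,\mathrm{flow}_k$ for planar graphs [15], and $\mathrm{cut}_k\le c\log N\cdot\mathrm{flow}_k$ in general [16].

## III. Game Formulation & Distributed Algorithm

### A. Game Formulation

As in [3], agent $i$ chooses $x_i\in\Theta_i\subset\mathbb R^{n_i}$ to minimize

$$J_i(x_i,x_{-i})=\ell_i(x_i)+\Big\langle\sum_{j\ne i}C_{ij}x_j,\;x_i\Big\rangle \tag{2}$$

subject to $m\ge0$ shared constraints $Ax=\sum_iA_ix_i\le b$, where $A$ has no zero row. Put $\Theta=\prod_i\Theta_i$ and $C=[C_{ij}]$ with $C_{ii}=0$.

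*Assumption 1:* Each $\ell_i:\mathbb R^{n_i}\to\mathbb R$ is convex. Each $\Theta_i$ is nonempty, compact and convex, with diameter at most $D$. Some $x^\circ\in\Theta$ satisfies $Ax^\circ<b$.

*Assumption 2:* The pseudo-gradient $F(x)=\prod_i\partial\ell_i(x_i)+Cx$ is monotone on $\Theta$.

The symmetry $C_{ij}=C_{ji}^T$ used in [3] is not required. A v-GNE is a solution of the variational inequality for $F$ on $\{x\in\Theta:Ax\le b\}$. By Slater's condition, $x$ is a v-GNE if and only if some pair $z=(x,\lambda)$ satisfies

$$0\in\partial\ell_i(x_i)+\mathrm N_{\Theta_i}(x_i)+(Cx)_i+A_i^T\lambda,\quad i\in\mathcal I, \tag{3}$$

$$0\le\lambda_j\perp(b-Ax)_j\ge0,\quad j=1,\dots,m. \tag{4}$$

Let $Z^*$ be the set of these pairs and $X^*$ the set of v-GNEs. The next lemma is standard.

*Lemma 1:* Under Assumptions 1 and 2, $Z^*$ is nonempty, compact and convex.

*Proof:* Existence follows from Kakutani's theorem. For $z\in Z^*$, (3) and (4) give $\lambda^T(b-Ax^\circ)\le\langle g,x^\circ-x\rangle$ for some $g\in F(x)$. Since $F$ is bounded on $\Theta$, $Z^*$ is bounded.

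Moreover, $Z^*$ is the zero set of a monotone operator $\mathcal A+\mathcal B$, where $\mathcal A$ is a subdifferential and $\mathcal B$ is affine. For small $t>0$ and any $y$, the map $u\mapsto(Id+t\mathcal A)^{-1}(y-t\mathcal Bu)$ is a contraction. Hence $Id+t(\mathcal A+\mathcal B)$ is onto. By Minty's theorem, $\mathcal A+\mathcal B$ is maximally monotone, so its zero set is closed and convex [17]. ■

Equilibria are ranked by the global evaluation function $\phi(x;\xi)=\sum_i\phi_i(x_i;\xi_i)$. The preference parameter $\xi_i$ is observed only by agent $i$.

*Assumption 3:* The $\xi_i$ are independent standard Gaussian vectors. Each $\phi_i$ is continuous, integrable in $\xi_i$, and $\alpha$-strongly convex on $\Theta_i$, where $\alpha=0$ is allowed. For some $\sigma>0$,

$$|\phi_i(u;\zeta)-\phi_i(u';\zeta)-\phi_i(u;\zeta')+\phi_i(u';\zeta')|\le\sigma\|u-u'\|\,\|\zeta-\zeta'\| \tag{5}$$

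for all $u,u'\in\Theta_i$ and all $\zeta,\zeta'$.

*Remark 1:* Condition (5) holds if $\nabla_{x_i}\phi_i$ is $\sigma$-Lipschitz in $\xi_i$. The basic example is

$$\phi_i(x_i;\xi_i)=\tfrac\alpha2\|x_i\|^2-\sigma\langle\xi_i,x_i\rangle. \tag{6}$$

Lipschitz images of Gaussian vectors, including uniform variables, can be absorbed into $\phi_i$. Quadratic evaluation functions of the type simulated in [3], with uniformly sampled coefficients, are therefore covered.

Write $\phi_S=\sum_{i\in S}\phi_i$. Let $o_i(\xi_i)=\max_{\Theta_i}\phi_i-\min_{\Theta_i}\phi_i$ and $\Delta=\max_i(\mathbb E\,o_i^2)^{1/2}$, which is finite by (5). Let $z^*(\xi)=(x^*(\xi),\lambda^*(\xi))$ be the least-norm minimizer of $\phi(\cdot;\xi)$ over $Z^*$, so that $x^*(\xi)$ is an optimal v-GNE. All minimizers used below are Borel functions of their parameters, by the measurable maximum theorem.

*Definition 1:* A *$k$-round rule* is a collection of measurable maps $\hat x_i=\hat x_i(\xi_{\mathcal N_k(i)},\omega)$, where $\omega$ is shared randomness independent of $\xi$. The maps may depend arbitrarily on the graph, the game and the functions $\phi_i(\cdot;\cdot)$. The rule is *exact* if $\hat x\in X^*$ almost surely. The *loss* of an exact rule is

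$$\mathcal L=\mathbb E\big[\phi(\hat x;\xi)-\phi(x^*(\xi);\xi)\big].$$

Every algorithm that uses $k$ synchronous rounds after observing $\xi$ is a $k$-round rule, whatever its message sizes and its preprocessing.

### B. Distributed Zonal Selection

Fix a $k$-partition $\mathcal P$. A row of $A$ is *internal* to a zone $S$ if all its nonzero entries belong to agents of $S$. Let $R_S$ be the set of rows with nonzero entries both inside and outside $S$. The variable $z_S$ consists of $x_S$ and the multipliers of the rows internal to $S$.

Given $\bar z=(\bar x,\bar\lambda)\in Z^*$, let $Z_S(\bar z)$ be the set of $z_S$ with the following two properties. First, substituting $z_S$ for $\bar z_S$ in $\bar z$ gives a point that satisfies (3) for $i\in S$ and (4) for the rows internal to $S$. Second,

$$C_{-S,S}x_S=C_{-S,S}\bar x_S,\qquad A_{j,S}x_S=A_{j,S}\bar x_S\quad(j\in R_S). \tag{7}$$

Thus the zone stays in equilibrium while preserving its effect on the other agents and its use of the shared resources. The outside variables enter only through $C_{S,-S}\bar x_{-S}$ and $(\bar\lambda_j)_{j\in R_S}$.

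**Algorithm 1** Distributed Zonal v-GNE Selection

*Initialization (once, offline):* Draw independent copies $\xi^1,\dots,\xi^T$ of $\xi$ and compute $\bar z=\frac1T\sum_tz^*(\xi^t)$. For $T=\infty$, set $\bar z=\mathbb Ez^*(\xi)$. Each agent of a zone $S$ stores $\phi_S(\cdot;\cdot)$ and the data defining $Z_S(\bar z)$.

*For each new profile $\xi$, agent $i\in S$ does the following:*

1: *Phase 1:* Relay preference parameters for $k$ rounds, and thereby learn $\xi_S$.

2: *Phase 2:* Compute the least-norm minimizer $\hat z_S$ of $\phi_S(\cdot;\xi)$ over $Z_S(\bar z)$, and play its component $\hat x_i$.

*Remark 2:* The offline stage uses the whole network, but it can be run on simulated or past preferences. Some global stage is necessary. On a path, take $J_i=\sum_{j:\,ij\in\mathcal E}(\frac12x_i^2-x_ix_j)$ and $\Theta_i=[0,1]$ for $i>1$. Changing $\Theta_1$ from $\{0\}$ to $\{1\}$ changes the unique equilibrium strategy of every agent from 0 to 1.

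## IV. Algorithm Development & Performance Analysis

### A. Algorithm Development

A zone interacts with the rest of the network through the linear *interface map*

$$B_Sz=\mathrm{col}\big(C_{S,-S}x_{-S},\ C_{-S,S}x_S,\ (A_{j,S}x_S,\lambda_j)_{j\in R_S}\big).$$

Let $\rho_S=\mathrm{rank}\,B_S$, $\rho_{\rm tot}=\sum_{S\in\mathcal P}\rho_S$ and $\rho_{\max}=\max_S\rho_S$.

*Lemma 2:* Let Assumptions 1 and 2 hold, and let $\bar z\in Z^*$.

1) If $z\in Z^*$ and $B_Sz=B_S\bar z$, then $z_S\in Z_S(\bar z)$.

2) If $z_S\in Z_S(\bar z)$ for every zone, and $\lambda_j=\bar\lambda_j$ on all rows that are internal to no zone, then the assembled point $z$ lies in $Z^*$.

3) Each $Z_S(\bar z)$ is nonempty, compact and convex.

*Proof:* 1) Apart from $z_S$, the conditions (3) and (4) belonging to $S$ involve only $C_{S,-S}x_{-S}$ and $(\lambda_j)_{j\in R_S}$. These agree at $z$ and $\bar z$. The other components of $B_S$ give (7).

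2) For $S'\ne S$, the matrix $C_{S,S'}$ consists of rows of $C_{-S',S'}$. Hence (7) gives

$$C_{S,-S}x_{-S}=\sum_{S'\ne S}C_{S,S'}x_{S'}=C_{S,-S}\bar x_{-S}.$$

Therefore $z$ satisfies (3) for all agents and (4) for all internal rows. On any other row, $\lambda_j=\bar\lambda_j$, and $(Ax)_j=(A\bar x)_j$ by (7), so (4) holds there too.

3) By 1) and 2), $Z_S(\bar z)$ is the slice of $Z^*$ on which $B_Sz$ and all variables other than $z_S$ take their values at $\bar z$. It contains $\bar z_S$, and Lemma 1 applies. ■

It remains to bound the cost of fixing the interface. The idea is to divide the preference space into cells on each of which the optimal interface has the same mean, and then to average the optimal equilibria over each cell. The next lemma makes the cells thin in all but $\rho$ directions. It is a variance form of the bisection argument of Lovász and Simonovits [18] and Gromov [19].

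*Lemma 3:* Let $w:\mathbb R^d\to\mathbb R^\rho$ be bounded and Borel, with $\int w\,d\gamma=0$. For every $\varepsilon>0$, there is a finite partition of $\mathbb R^d$, up to a null set, into nonempty open convex cells $Q$ such that

$$\int_Qw\,d\gamma=0\ \text{ for every }Q,\qquad\sum_Q\gamma(Q)\tau(Q)\le\rho+\varepsilon. \tag{8}$$

*Proof:* If $d\le\rho$, the single cell $\mathbb R^d$ suffices, so let $d>\rho$. Call a finite convex partition admissible if it has the first property in (8), and call the sum in (8) its value. The trivial partition is admissible. Choose an admissible partition whose value is within $\delta$ of the infimum.

Consider a cell $Q$ with barycenter $\mu$. Let $\beta_Q$ be the $(\rho+1)$th largest eigenvalue of its covariance matrix. For unit vectors $u$ in the span of the top $\rho+1$ eigenvectors, set

$$Q_u=\{\xi\in Q:\langle u,\xi-\mu\rangle>0\}.$$

The map $u\mapsto\int_{Q_u}w\,d\gamma$ is continuous, and it is odd because $\int_Qw\,d\gamma=0$. By (F2) it vanishes at some $u$. Splitting $Q$ into $Q_u$ and $Q_{-u}$ thus preserves admissibility.

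Under $\gamma_Q$, put $Y=\langle u,\xi-\mu\rangle$ and $v=\mathbb EY^2\in[\beta_Q,1]$. Applying (F1) to $Y^2$ gives $\mathbb EY^4\le v^2+4v\le5v$. Hölder's inequality gives $v^3\le(\mathbb E|Y|)^2\,\mathbb EY^4$, so $(\mathbb E|Y|)^2\ge\beta_Q^2/5$. By the law of total variance, the split lowers the value by

$$\gamma(Q)\,\mathbb E\big\|\mathbb E[\xi\mid\mathrm{sgn}\,Y]-\mu\big\|^2\ge\gamma(Q)(\mathbb E|Y|)^2\ge\gamma(Q)\beta_Q^2/5.$$

All cells can be split in this way, so $\sum_Q\gamma(Q)\beta_Q^2\le5\delta$. Finally, (F1) gives $\tau(Q)\le\rho+d\beta_Q$. The chosen partition therefore has value at most $\rho+d\sqrt{5\delta}$, and $\delta$ is arbitrary. ■

In what follows, $\sigma^2\rho/(2\alpha)$ is read as $+\infty$ when $\alpha=0$.

*Lemma 4:* Let Assumptions 1–3 hold. Let $z(\xi)=(x(\xi),\lambda(\xi))$ be any Borel map into $Z^*$, let $B$ be a linear map of rank $\rho$, and put $y=\mathbb EBz(\xi)$. For every $S\subseteq\mathcal I$,

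$$\mathbb E\min_{z\in Z^*,\,Bz=y}\phi_S(x_S;\xi)\le\mathbb E\phi_S(x_S(\xi);\xi)+\min\Big\{\frac{\sigma^2\rho}{2\alpha},\ \sigma D\sqrt{\rho|S|}\Big\}. \tag{9}$$

*Proof:* Apply Lemma 3 to $w(\xi)=Bz(\xi)-y$, which takes values in the range of $B$. For each cell $Q$, the point $\mathbb E_{\gamma_Q}z(\xi)$ lies in $Z^*$ by Lemma 1, and $B$ maps it to $y$. It is therefore feasible on the left of (9). Let $a_Q$ be its $x_S$-component.

Let $\xi,\xi'$ be independent with law $\gamma_Q$. Write $u=x_S(\xi)$, $u'=x_S(\xi')$ and $r^2=\mathbb E\|u-a_Q\|^2\le D^2|S|$. Jensen's inequality for strongly convex functions gives

$$\mathbb E\phi_S(a_Q;\xi)\le\mathbb E\phi_S(u';\xi)-\alpha r^2/2.$$

By symmetry, (5) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\mathbb E[\phi_S(u';\xi)-\phi_S(u;\xi)]&=\tfrac12\mathbb E\big[\phi_S(u';\xi)-\phi_S(u;\xi)-\phi_S(u';\xi')+\phi_S(u;\xi')\big]\\&\le\tfrac\sigma2\,\mathbb E\big[\|u-u'\|\,\|\xi-\xi'\|\big]\le\sigma r\sqrt{\tau(Q)}.\end{aligned}$$

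Replacing $x_S(\xi)$ by $a_Q$ thus raises the conditional expected cost by at most

$$\sigma r\sqrt{\tau(Q)}-\frac{\alpha r^2}2\le\min\Big\{\frac{\sigma^2\tau(Q)}{2\alpha},\ \sigma D\sqrt{|S|\tau(Q)}\Big\}.$$

The right side is concave and nondecreasing in $\tau(Q)$. Average over the cells, use (8), and let $\varepsilon\to0$. ■

*Remark 3:* In the language of stochastic programming [20], Lemma 4 bounds the expected value of perfect information in terms of the number of first-stage variables. It uses only compactness and convexity of $Z^*$. The constant $\sigma^2/(2\alpha)$ is sharp, as (6) on a large ball shows.

Averaging the solutions is essential. On the set $\{(t,u):\|u\|_\infty\le t\le1\}$, take the cost $\frac12t^2+\frac12\|u\|^2-\langle\xi,u\rangle$. Solving for the mean preference gives $t=0$, and fixing this value loses an amount proportional to $\dim u$. Fixing $t$ at its mean optimal value loses at most $1/2$.

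An empirical mean cannot be handled by continuity, because the minimum in (9) has no uniform modulus of continuity in $y$. Instead, it is represented as the exact mean of a slightly modified map.

*Lemma 5:* Let Assumptions 1–3 hold, and fix the offline samples and a zone $S$. Let $\theta$ be the largest discrepancy, over closed half-spaces, between the law of $B_Sz^*(\xi)$ and its empirical law. There is a Borel map $z(\xi)$ into $Z^*$ such that

$$\mathbb EB_Sz(\xi)=B_S\bar z,\qquad\mathbb E\phi_S(x_S(\xi);\xi)\le\mathbb E\phi_S(x_S^*(\xi);\xi)+\Delta|S|\sqrt\theta.$$

*Proof:* Consider the set

$$\mathcal Y=\big\{\mathbb E[\psi(\xi)B_Sz^*(\xi)]+\theta B_Sz^0:\ 0\le\psi\le1,\ \mathbb E\psi=1-\theta,\ z^0\in Z^*\big\}.$$

It is convex. It is also compact, because the admissible functions $\psi$ form a weakly compact subset of $L^2(\gamma)$.

Fix a direction $u$. Let $q$ and $q_T$ be the true and empirical quantile functions of $\langle u,B_Sz^*(\xi)\rangle$, and let $M=\max_{z\in Z^*}\langle u,B_Sz\rangle$. The definition of $\theta$ gives $q_T(t)\le q(t+\theta)$ for $0<t<1-\theta$. Also $q_T\le M$. Hence

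$$\langle u,B_S\bar z\rangle=\int_0^1q_T(t)\,dt\le\int_\theta^1q(t)\,dt+\theta M=\max_{y\in\mathcal Y}\langle u,y\rangle.$$

The last equality follows by concentrating $\psi$ on the largest values of $\langle u,B_Sz^*(\xi)\rangle$. By separation, $B_S\bar z\in\mathcal Y$.

Take the corresponding $\psi$ and $z^0$, and set $z=\psi z^*+(1-\psi)z^0$. This map has the required mean. By convexity, its excess cost is at most $\sum_{i\in S}\mathbb E[(1-\psi)o_i]$. Since $\mathbb E(1-\psi)^2\le\theta$, this sum is at most $\Delta|S|\sqrt\theta$. ■

### B. Performance Analysis

*Theorem 1:* Let Assumptions 1–3 hold. For every $k$-partition and every $T\in\{1,2,\dots,\infty\}$, Algorithm 1 is an exact $k$-round rule, and

$$\mathcal L\le\min\Big\{\frac{\sigma^2\rho_{\rm tot}}{2\alpha},\ \sigma D\sqrt{N\rho_{\rm tot}}\Big\}+cN\Delta\Big(\frac{\rho_{\max}}T\Big)^{1/4}. \tag{10}$$

If $\alpha>0$, then also $\mathbb E\|\hat x-x^*(\xi)\|^2\le2\mathcal L/\alpha$.

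*Proof:* Lemma 1 gives $\bar z\in Z^*$. All agents of a zone learn $\xi_S$ within $k$ rounds and compute the same $\hat z_S$. By Lemma 2, the output is well defined and is a v-GNE.

Condition on the offline samples. By part 1) of Lemma 2,

$$\phi_S(\hat x_S;\xi)\le\min\{\phi_S(x_S;\xi):z\in Z^*,\ B_Sz=B_S\bar z\}.$$

Apply Lemma 4 with $B=B_S$ to the map from Lemma 5. If $T=\infty$ or $\rho_S=0$, use $z^*$ itself and take $\theta=0$. This gives

$$\mathbb E_\xi[\phi_S(\hat x_S;\xi)-\phi_S(x_S^*;\xi)]\le\min\Big\{\frac{\sigma^2\rho_S}{2\alpha},\ \sigma D\sqrt{\rho_S|S|}\Big\}+\Delta|S|\sqrt\theta.$$

By (F3), $\mathbb E\sqrt\theta\le c(\rho_S/T)^{1/4}$. Summing over the zones and applying the Cauchy–Schwarz inequality proves (10).

Finally, $x^*$ minimizes $\phi$ on the convex set $X^*$, which contains $\hat x$. Hence $\frac\alpha2\|\hat x-x^*\|^2\le\phi(\hat x;\xi)-\phi(x^*;\xi)$. ■

To express (10) in terms of the network, the coupling is split into a neighbor part and an aggregative part.

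*Assumption 4:* For $i\ne j$, $C_{ij}=C_{ij}^{\rm loc}+U_iW_j^T$. The matrices $U_i$ and $W_j$ have $p$ columns. Each $C_{ij}^{\rm loc}$ has rank at most $s$ and vanishes unless $ij\in\mathcal E$. We call $s$ the *link rank*.

*Corollary 1:* Let Assumptions 1–4 hold, let $T=\infty$, and put $\kappa=s+p+m$. In each case below, a suitable $k$-partition gives the stated bound.

1) On every network, $\mathcal L\le2\kappa\,\mathrm{cut}_k(\mathcal G)\,\sigma^2/\alpha$ if $\alpha>0$.

2) If $\mathcal G$ is planar, or if $\mathcal G$ is arbitrary and the game is aggregative ($s=0$), then

$$\frac{\mathcal L}N\le c\min\Big\{\frac{\kappa\sigma^2}{\alpha k},\ \sigma D\sqrt{\frac\kappa k}\Big\}. \tag{11}$$

*Proof:* If there is only one zone, then $\rho_{\rm tot}=0$. Otherwise $|\partial S|\ge1$ for every zone. The matrices $C_{S,-S}$ and $C_{-S,S}$ have rank at most $s|\partial S|+p$, so

$$\rho_S\le2(s|\partial S|+p+m)\le2\kappa|\partial S|. \tag{12}$$

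An optimal partition thus has $\rho_{\rm tot}\le4\kappa\,\mathrm{cut}_k$. With Theorem 1 and (F4), this proves 1) and the planar case.

For $s=0$, choose a maximal set of centers at pairwise distances greater than $\lfloor k/2\rfloor$, and assign every agent to a nearest center. This is a $k$-partition. If there are at least two centers, the balls of radius $\lfloor k/4\rfloor$ around them are disjoint, and each contains more than $k/4$ agents. There are then at most $4N/k$ zones, and (12) gives $\rho_{\rm tot}\le8\kappa N/k$. ■

*Remark 4:* For finite $T$, the additional loss per agent is at most $\varepsilon$ once $T\ge c\rho_{\max}(\Delta/\varepsilon)^4$. If all degrees are at most $d^*$, then $|\partial S|\le(d^*+1)^{k+1}$. By (12), the required sample size is then bounded independently of $N$.

## V. Fundamental Limits

This section shows that the cut number is intrinsic to the problem. Throughout, $\alpha,\sigma>0$ are fixed. The hard games are quadratic, have symmetric couplings as in [3], satisfy Assumptions 1–4 with $p=m=0$, and use the preferences (6).

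*Lemma 6:* There are weights $w_i\in[0,d_i]$ such that $\sum_iw_i\ge\mathrm{cut}_{2k}(\mathcal G)$ and $\sum_{i\in U}w_i\le|\partial U|$ for every set $U$ of diameter at most $2k$.

*Proof:* Maximize $\sum_iw_i$ over $w\ge0$ subject to the stated inequalities. Singletons give $w_i\le d_i$. By linear programming duality, the maximum equals $\sum_Uf_U|\partial U|$ for some $f\ge0$ with $\sum_{U\ni i}f_U\ge1$ for every $i$.

We use the rounding of [21]. Draw sets independently with probabilities proportional to $f_U$, and assign each agent to the first set containing it. This almost surely gives a $2k$-partition. An edge is cut only if the first set meeting it contains exactly one endpoint. The sets meeting the edge have total weight at least one, so this has probability at most $\sum_{U:\,ij\in\partial U}f_U$ for the edge $ij$. The expected number of cut edges is therefore at most $\sum_Uf_U|\partial U|$. ■

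*Theorem 2:* For every $\mathcal G$, $k$ and $s\ge1$, there is a game of link rank $s$ in which every exact $k$-round rule has

$$\mathcal L\ge\frac{\sigma^2}{2\alpha}\Big(\frac s2\,\mathrm{cut}_{2k}(\mathcal G)-N\Big). \tag{13}$$

*Proof:* We construct an equilibrium set of large dimension that permits no local change. It is a real-valued analogue of a Tanner code [22].

1) *A subspace without local vectors.* Take $w$ from Lemma 6 and put $r_i=\lceil s(d_i-w_i)/2\rceil$. If $U$ has diameter at most $2k$, then

$$\sum_{i\in U}r_i\ge\frac s2\Big(2e(U)+|\partial U|-\sum_{i\in U}w_i\Big)\ge s\,e(U). \tag{14}$$

Consider a matrix $H$ with $r_i$ rows for each agent $i$ and $s$ columns for each edge. An entry is a free parameter if its agent is incident to its edge, and is zero otherwise.

Fix a ball $\mathcal N_k(i)$, and take any set of columns whose edges lie inside it. Applying (14) to the endpoints of these edges shows that the columns meet at least as many rows in free entries. By Hall's theorem, the columns inside the ball can be matched to distinct rows through free entries. The corresponding minor is a nonzero polynomial in the parameters. Choose the parameters so that these minors are nonzero for all $N$ balls. The columns inside each ball are then linearly independent.

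Give agent $i$ one variable $x_{i,e}\in\mathbb R^s$ for each incident edge $e$. Let $H_i$ consist of its rows of $H$, restricted to these edges. Define

$$V=\{x:\ H_ix_i=0\text{ for all }i,\ \ x_{i,e}=x_{j,e}\text{ for all }e=ij\}.$$

This space is isomorphic to $\mathrm{Ker}(H)$, so

$$\dim V\ge s|\mathcal E|-\sum_ir_i>\frac s2\,\mathrm{cut}_{2k}(\mathcal G)-N. \tag{15}$$

If $x\in V$ vanishes outside a ball $\mathcal N_k(i)$, its edge variables are supported on edges inside that ball. Linear independence then gives $x=0$.

2) *The game.* Let $\Theta_i=[-R,R]^{sd_i}$ and

$$J_i=\tfrac12\|x_i\|^2+\tfrac12\|H_ix_i\|^2-\sum_{e=ij\in\mathcal E}\langle x_{j,e},x_{i,e}\rangle.$$

The link rank is $s$. The pseudo-gradient is the gradient of the convex function

$$\tfrac12\sum_i\|H_ix_i\|^2+\tfrac12\sum_{e=ij}\|x_{i,e}-x_{j,e}\|^2.$$

Hence the game is monotone, and $X^*=V\cap\Theta$.

3) *Exact rules ignore the preferences.* Keep $\omega$ fixed, and replace $\xi_1,\dots,\xi_N$ by independent copies, one at a time. All $N+1$ outputs belong to $V$ almost surely. The $i$th replacement changes the output only on $\mathcal N_k(i)$, so by step 1) it does not change it at all.

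It follows that $\hat x$ is independent of $\xi$, and $\mathbb E\phi(\hat x;\xi)=\frac\alpha2\mathbb E\|\hat x\|^2\ge0$. On the other hand, as $R\to\infty$, monotone convergence gives

$$\mathbb E\phi(x^*;\xi)\ \downarrow\ -\frac{\sigma^2}{2\alpha}\mathbb E\|\mathrm{proj}_V\xi\|^2=-\frac{\sigma^2}{2\alpha}\dim V.$$

Since (15) is strict, (13) holds for all sufficiently large $R$. ■

Define the minimax loss per unit of link rank by

$$\Lambda_k(\mathcal G)=\sup_{s\ge1}\ \frac{\alpha}{s\sigma^2}\ \sup_{\text{games}}\ \inf_{\text{exact }k\text{-round rules}}\mathcal L.$$

Here the games and preferences range over those satisfying Assumptions 1–4 with link rank $s$, $p=m=0$ and arbitrary $D$.

*Corollary 2:* Every network satisfies

$$\tfrac14\,\mathrm{cut}_{2k}(\mathcal G)\le\Lambda_k(\mathcal G)\le2\,\mathrm{cut}_k(\mathcal G). \tag{16}$$

Moreover, the following statements are equivalent for a family of networks.

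1) For all $s,p,m$ and $\varepsilon>0$, there is a $k$ such that every game satisfying Assumptions 1–4 with these parameters, on any network of the family, has an exact $k$-round rule with $\mathcal L\le\varepsilon N$.

2) The family satisfies (1). For bounded degrees, this means that it is hyperfinite.

*Proof:* Corollary 1 gives the upper bound in (16) and shows that 2) implies 1). Letting $s\to\infty$ in Theorem 2 gives the lower bound.

Suppose that 2) fails. Since $\mathrm{cut}_k$ is nonincreasing in $k$, there is an $\eta>0$ such that, for every $k$, some member of the family has $\mathrm{cut}_{2k}\ge\eta N$. With the fixed rank $s=\lceil4/\eta\rceil$, Theorem 2 gives $\mathcal L\ge\sigma^2N/(2\alpha)$. Thus 1) fails. ■

The next result does not require the output to be an equilibrium.

*Theorem 3:* For every $\mathcal G$, $k$ and $s\ge1$, there is a game of link rank $s$ in which every $k$-round rule satisfies

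$$\mathbb E\|\hat x-x^*(\xi)\|^2\ge\frac{\sigma^2}{3\alpha^2}\big(s\,\mathrm{flow}_k(\mathcal G)-|\mathcal E|\big). \tag{17}$$

*Proof:* Assume that the right side is positive. A basic optimal solution of the linear program defining $\mathrm{flow}_k$ uses at most $|\mathcal E|$ simple paths. Multiply its weights by $s$ and round down. This gives $\nu\ge s\,\mathrm{flow}_k-|\mathcal E|$ paths, counted with multiplicity, that use each edge at most $s$ times.

Give agent $i$ a coordinate $x_{\pi,i}\in[-R,R]$ for each path $\pi$ through it. Agents on no path have the strategy set $\{0\}$. Put $a_{\pi,i}=1$ at the endpoints of $\pi$, and $a_{\pi,i}=\eta>0$ at its other vertices. The convex potential

$$\frac12\sum_\pi\sum_{ij\in\pi}\Big(\frac{x_{\pi,i}}{a_{\pi,i}}-\frac{x_{\pi,j}}{a_{\pi,j}}\Big)^2$$

defines a game of the form (2) with link rank $s$. Its equilibrium set is $V\cap\Theta$, where $V=\{x:x_\pi\in\mathbb Ra_\pi\text{ for all }\pi\}$.

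As $R\to\infty$, $x^*$ converges in $L^2$ to $x^\infty=(\sigma/\alpha)\mathrm{proj}_V\xi$, by dominated convergence. If $i$ and $j$ are the endpoints of $\pi$, then

$$x_{\pi,i}^\infty=\frac\sigma\alpha\,\frac{\langle a_\pi,\xi_\pi\rangle}{\|a_\pi\|^2}.$$

The variable $\xi_{\pi,j}$ is independent of the pair formed by $\hat x_i$ and the remaining terms of this inner product. Each endpoint therefore contributes at least $\sigma^2/(\alpha^2\|a_\pi\|^4)$ to $\mathbb E\|\hat x-x^\infty\|^2$.

The sum of these contributions tends to $\nu\sigma^2/(2\alpha^2)$ as $\eta\to0$. Choose $\eta$ small and then $R$ large. The triangle inequality in $L^2$ gives (17) for all rules at once. ■

*Remark 5:* For $p=m=0$ and $T=\infty$, Algorithm 1 has mean-square error at most $4s\,\mathrm{cut}_k\,\sigma^2/\alpha^2$. By (F5) and Theorem 3, for all sufficiently large $s$, this is minimax optimal among all $k$-round rules up to an absolute constant on each planar network. On a general network, it is optimal up to a factor $O(\log N)$.

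## VI. An Analytical Example

The following Cournot-type game shows that both rates in (11) are optimal for exact rules, even with scalar strategies in $[0,1]$.

Let $\mathcal G$ be a square grid with side at least $h=2k+2$. Divide each row into as many disjoint chains of $h$ consecutive companies as possible. This gives at least $N/(2h)$ chains. Companies in chains have $\Theta_i=[0,1]$, and the others have $\Theta_i=\{1/2\}$. Consecutive companies in a chain, written $i\sim j$, share a market, and

$$J_i=\sum_{j\sim i}\big(\tfrac12x_i^2-x_i+x_ix_j\big),\qquad\phi_i=\tfrac\alpha2\big(x_i-\tfrac12\big)^2-\sigma\xi_i\big(x_i-\tfrac12\big).$$

The game has the convex potential $\frac12\sum_{i\sim j}(x_i+x_j-1)^2$, and $D=\kappa=1$. On each chain, the equilibria are $x_i=\frac12+(-1)^it$ with $|t|\le\frac12$. Their evaluation is $\frac{\alpha h}2t^2-\sigma\sqrt h\,\zeta t$, where $\zeta$ is standard normal.

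No ball of radius $k$ contains both ends of a chain. The replacement argument in Theorem 2 thus shows that an exact rule chooses $t$ independently of $\xi$. Its expected evaluation is therefore nonnegative.

If $\alpha\ge\sigma$, the feasible choice $t=\sigma\,\mathrm{sgn}(\zeta)/(2\alpha\sqrt h)$ has expected evaluation at most $-\sigma^2/(4\alpha)$. If $\alpha=0$, the choice $t=\mathrm{sgn}(\zeta)/2$ has expected evaluation $-\sigma\sqrt{h/(2\pi)}$. Summing over the chains, every exact $k$-round rule satisfies

$$\frac{\mathcal L}N\ge\frac{\sigma^2}{16\alpha(k+1)}\quad(\alpha\ge\sigma),\qquad\frac{\mathcal L}N\ge\frac{\sigma}{4\sqrt{\pi(k+1)}}\quad(\alpha=0).$$

## VII. Conclusion

Optimal v-GNE selection has been studied for a fixed, linearly coupled, merely monotone game with random preferences. Once the interfaces between zones are fixed offline at their average optimal values, the zones can select independently and still form an exact equilibrium. For strongly convex preferences, each fixed scalar costs a bounded amount, however ill-conditioned the game is. The resulting cut bound has a converse on every network, and it identifies the hyperfinite families as the bounded-degree families on which exact selection scales.

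Several questions remain open. The analysis assumes exact offline and zonal solutions, so a version with limited precision and bandwidth is of interest. The bound (13) is informative only when $s\,\mathrm{cut}_{2k}>2N$. For rules that may return non-equilibria, a logarithmic gap remains on general networks.
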